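\documentclass[a4paper,12pt,reqno]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Fs}{\mathcal F_s(M,R)}
\newcommand{\Search}{\mathrm{Search}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Accelerated Mirror Descent for Smooth Quasi-Convex Problems with Functional Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mirror Descent with normalized steps minimizes a quasi-convex functional with a Lipschitz-continuous gradient at the rate $O(1/N)$, while the optimal rate for convex functionals is $O(1/N^2)$. We prove that this gap disappears at a finite level of smoothness. If a quasi-convex functional has no stationary points other than its minimum points, and its derivatives of orders $2,\dots,12$ are bounded, then a first-order method with one-dimensional searches attains the rate $O(1/N^2)$ with a constant independent of the dimension. No quantitative form of quasi-convexity is assumed. We also solve problems with any number of quasi-convex constraints of the same smoothness in $\widetilde O(\eps^{-1/2})$ evaluations of each functional. The Slater condition is not needed, and the size of the gradients enters only logarithmically. These estimates are optimal up to logarithmic factors. Additional smoothness is necessary: no deterministic method attains them when only the second and third derivatives are bounded.
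\end{abstract}

\section{Introduction}

Quasi-convex programs \cite{Arrow} are among the oldest non-convex problems that can be solved globally. The standard method for them uses only the direction of the gradient \cite{Nes84,Kiwiel,Hazan}. For Lipschitz-continuous functionals it needs $O(\eps^{-2})$ steps, exactly as in the convex case.

Stonyakin, Stepanov, Titov and Gasnikov \cite{Source}, developing \cite{Bayandina}, normalized the steps for the constraint as well. They obtained estimates for quasi-convex problems with objectives of different levels of smoothness. For a Lipschitz-continuous gradient these estimates give $O(\eps^{-1})$ steps if there are no constraints, and $O(G^2\eps^{-2})$ steps in general, where $G$ bounds the gradients. For smooth convex functionals, however, the optimal estimate is $O(\eps^{-1/2})$ \cite{NY,Nes83}. This paper answers the resulting question: are smooth quasi-convex problems harder than smooth convex ones?

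Acceleration is known under the stronger condition of $\gamma$-quasar-convexity,
\begin{equation}\label{quasar}
\ip{\nabla f(x)}{x-x_*}\ge\gamma\,(f(x)-f(x_*)),
\end{equation}
with a number of steps proportional to $1/\gamma$ (see \cite{NGGD,HSS}, and \cite{MR} for a simple feasible set). Quasi-convexity gives only $\gamma=0$, however smooth $f$ is (Remark~\ref{rem_gamma}). For the geometric accuracy measure used in the analysis of normalized steps, the usual rate cannot be improved \cite{SX}. To our knowledge, no dimension-independent estimate better than $O(\eps^{-1})$ for the error in the objective was known for quasi-convex functionals, at any level of smoothness. Bounds on higher derivatives are known to help first-order methods in a different task, the search for stationary points \cite{CDHS}.

We obtain the following results.

- For quasi-convex functionals with bounded derivatives of orders $2,\dots,12$, a first-order method finds an $\eps$-solution in $O(\eps^{-1/2})$ iterations. Bounded second and third derivatives already give $O(\eps^{-8/9})$. The method needs neither the level nor the constant of smoothness (Theorem~\ref{th_main}).

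- The same estimates hold, up to logarithms, for problems with quasi-convex functional constraints whose gradients may be very large (Theorem~\ref{th_constr}).

- Under quadratic growth, restarts give the accelerated linear rate (Corollary~\ref{cor_restart}).

- If derivatives are bounded only up to order $s$, then $\Omega(\eps^{-2/s})$ oracle calls are necessary. So the convex rate is unattainable for $s<4$ (Theorem~\ref{th_lower}).

The methods are built from known parts. Acceleration by small-dimensional searches goes back to \cite{Nem82}. The search on a segment is taken from \cite{NGGD}, and a scheme of this kind with normalized gradients is analysed for convex functionals in \cite{RM}. The contraction used for constraints is familiar from \cite{Lan,DN}. The main new ingredient is a two-dimensional inequality (Lemma~\ref{lem_key}), which takes the place of convexity in the analysis.

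\section{Problem Statement and Basic Facts}

We work in $\mathbb R^n$ with the Euclidean norm and the Euclidean prox function. Fix a starting point $x^0$ and a number $R>0$, and write $B_r=\{x:\|x-x^0\|\le r\}$. Let $Q\subset B_R$ be a simple closed convex set containing $x^0$. We study the problem
\begin{equation}\label{problem}
f(x)\to\min_{x\in Q},\qquad g_i(x)\le0,\quad i=1,\dots,m,
\end{equation}
and suppose that it has a solution $x_*$. A point $x\in Q$ is an \emph{$\eps$-solution} if $f(x)\le f(x_*)+\eps$ and $g_i(x)\le\eps$ for all $i$. An \emph{oracle call} returns the value and the gradient of one functional at one point of $B_{5R}$.

For an integer $s\ge2$, let $\Fs$ be the class of functionals $\phi$ that are $s$ times continuously differentiable in a neighbourhood of $B_{5R}$ and satisfy three conditions.
\begin{itemize}
\item[(A1)] $\phi$ is quasi-convex: all sets $\{x\in B_{5R}:\phi(x)\le t\}$ are convex.
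\item[(A2)] If $x\in B_{5R}$ and $\nabla\phi(x)=0$, then $x$ minimizes $\phi$ on $B_{5R}$.
\item[(A3)] $R^j\|D^j\phi(x)\|\le M$ for $x\in B_{5R}$ and $j=2,\dots,s$.
\end{itemize}
Here $\|D^j\phi(x)\|$ is the norm of a $j$-linear form. Thus $\nabla\phi$ is Lipschitz-continuous with the constant $L=M/R^2$, and its size is not restricted. Conditions (A1) and (A2) together are usually called pseudo-convexity. Condition (A2) is the usual requirement that the oracle supply a non-zero normal to the level set. Without it, $\phi$ could be constant outside a small unknown ball.

We shall use the following consequences of (A1) and (A2) for $x,u\in B_{5R}$:
\begin{align}
\phi(u)\le\phi(x)&\ \Longrightarrow\ \ip{\nabla\phi(x)}{u-x}\le0,\label{q1}\\
\phi(u)<\phi(x),\ u\in\operatorname{int}B_{5R}&\ \Longrightarrow\ \ip{\nabla\phi(x)}{u-x}<0.\label{q2}
\end{align}
The first holds because $\phi\le\phi(x)$ on the segment $[x,u]$. To get the second, apply the first to $u+\delta\nabla\phi(x)$ with a small $\delta>0$.

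Our upper bounds concern three levels of smoothness, with the exponents
\begin{equation}\label{alpha}
\alpha=1\ \text{ for } s=2,\qquad \alpha=\tfrac89\ \text{ for } s=3,\qquad \alpha=\tfrac12\ \text{ for } s=12.
\end{equation}
The classes shrink as $s$ grows, so the case $s=12$ covers all $s\ge12$.

\section{Mirror Descent with Normalized Steps: Acceleration}

We start with a single functional $f\in\Fs$. Fix the number of iterations $N\ge2$ and put $J=\lceil2\log_2N\rceil$.

For $a,b\in B_{3R}$ define the point $\Search(a,b)$ as follows. Let $\psi(t)=f(a+t(b-a))$. If $\psi'(0)\ge0$, return $a$. Otherwise, if $\psi'(1)\le0$, return $b$. In the remaining case bisect $[0,1]$ $J$ times, keeping an interval $[t^-,t^+]$ with $\psi'(t^-)<0\le\psi'(t^+)$, and return $a+t^+(b-a)$. The point $y=\Search(a,b)$ satisfies
\begin{equation}\label{search}
\ip{\nabla f(y)}{b-y}\ge0,\qquad f(y)\le\min_{[a,b]}f+18MN^{-4}.
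\end{equation}
The first inequality is immediate. By \eqref{q2}, in the first two cases $y$ minimizes $f$ on $[a,b]$. In the third case $[t^-,t^+]$ contains a zero of $\psi'$, which minimizes $\psi$ by \eqref{q2}. Hence the error is at most $\frac L2(6R)^24^{-J}$.

\begin{algorithm}
\caption{Accelerated Mirror Descent with normalized steps}
\label{alg1}
\begin{algorithmic}[1]
\REQUIRE $x^0$, $R$, $N$
\STATE $h=R/\sqrt N$, $v^0=x^0$
\FOR{$k=0,\dots,N-1$}
\STATE $y^k=\Search(x^k,v^k)$; if $\nabla f(y^k)=0$, return $\hat x=y^k$
\STATE $e^k=\nabla f(y^k)/\|\nabla f(y^k)\|$
\STATE $v^{k+1}=v^k-he^k$ \ // \emph{mirror step}
\STATE if $v^{k+1}\notin B_{3R}$ or $y^k-he^k\notin B_{3R}$, leave the loop
\STATE $x^{k+1}=$ the point with the least $f$ among $x^k$, $y^k$, $\Search(y^k,y^k-he^k)$
\ENDFOR
\ENSURE $\hat x=$ the point with the least $f$ among $x^0-2Re^0$ and all $x^k$, $y^k$
\end{algorithmic}
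\end{algorithm}

\begin{theorem}\label{th_main}
Let $s$ and $\alpha$ be as in \eqref{alpha}, and let $f\in\Fs$. Algorithm~\ref{alg1} makes $O(N\log N)$ oracle calls and returns $\hat x\in B_{3R}$ with
$$f(\hat x)-\min_{B_R}f\le C_0\,M\,N^{-1/\alpha},$$
where $C_0\ge1$ is an absolute constant. For $s=12$ the right-hand side is $C_0M/N^2$.
\end{theorem}

The mirror steps make $\ip{e^k}{y^k-u}$ small on average, where $u$ is a point with a lower value of $f$. For a convex functional this forces the gradient to be large, so a step along $-e^k$ gives a large decrease. The next lemma reaches the same conclusion without convexity. It is applied in the plane through $y^k$ spanned by $u-y^k$ (the variable $z$) and $e^k$ (the variable $t$).

\begin{lemma}\label{lem_key}
Let $s$ and $\alpha$ be as in \eqref{alpha}. There is an absolute constant $\kappa\in(0,\frac14]$ with the following property. Let $F\in C^s([0,1]\times[-1,1])$ be quasi-convex, with all partial derivatives of orders $2,\dots,s$ at most $1$ in absolute value. Let $0<\eps\le1$ and $0<\mu\le\kappa\eps^{\alpha/2}$. Suppose that
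\begin{itemize}
\item[(a)] $F(0,0)=0$, $F(1,0)=-\eps$, and $F(z,t)\ge-2\eps$ whenever $|t|\le4\mu$;
\item[(b)] $F_t(0,0)>0$ and $F_z(0,0)\ge-\mu F_t(0,0)$.
\end{itemize}
Then $\min\limits_{0\le u\le\mu/20}F(0,-u)\le-\kappa\eps^{1+\alpha}$.
\end{lemma}

We prove the lemma in the Appendix.

\begin{proof}[Proof of Theorem~\ref{th_main}]
Let $u_0$ minimize $f$ on $B_R$, and put $M'=9^sM$. Suppose that
\begin{equation}\label{contrary}
f(\hat x)-f(u_0)>AM'N^{-1/\alpha},
\end{equation}
where $A\ge1$. We show that this is impossible if the absolute constant $A$ is large enough.

1) \emph{The iterates stay bounded.} By (A2) and \eqref{contrary}, the method never meets a zero gradient, and $f(y^k)>f(u_0)$ for all $k$. By \eqref{q1} and \eqref{search}, every $u\in B_{5R}$ with $f(u)\le f(u_0)$ satisfies
\begin{equation}\label{signs}
\ip{e^k}{v^k-u}\ge\ip{e^k}{y^k-u}\ge0.
\end{equation}
So a step of length at most $h$ along $-e^k$ from $v^k$ or $y^k$ increases the squared distance to $u_0$ by at most $h^2$. By induction, all points of the loop are within $\sqrt{R^2+Nh^2}=\sqrt2R$ of $u_0$. Therefore all $N$ iterations are performed.

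Next, with $\gamma_0=\|\nabla f(x^0)\|$ we have
$$f(x^0)-2R\gamma_0+2M\ge f(x^0-2Re^0)>f(u_0)\ge f(x^0)-R\gamma_0-M/2 .$$
Hence $R\gamma_0\le2.5M$, and $R\|\nabla f\|\le7.5M$ on $B_{5R}$. The oscillation of $f$ on $B_{5R}$ is thus at most $75M\le M'$. In particular, \eqref{contrary} gives $N\ge A^\alpha$.

2) \emph{The comparison point.} Put $\mu=20/\sqrt N$ and $r_j=3R+4j\mu R$. For large $A$ the number $N$ is so large that $r_{J+1}\le4R$. The numbers
$$\Gamma_j=\Bigl(f(x^N)-\min_{B_{r_j}}f\Bigr)/M',\qquad j=0,\dots,J+1,$$
lie in $[N^{-2},1]$, so $\Gamma_{j+1}\le2\Gamma_j$ for some $j\le J$. Fix this $j$ and let $u$ minimize $f$ on $B_{r_j}$. Write
$$\Delta_k=(f(x^k)-f(u))/M',\qquad\eps_k=(f(y^k)-f(u))/M' .$$
These numbers do not exceed $1$, the sequence $\Delta_k$ is non-increasing, and
\begin{equation}\label{gaps}
AN^{-1/\alpha}\le\Delta_{k+1}\le\eps_k\le\Delta_k+N^{-4}.
\end{equation}
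Since $f(y^k)\ge f(x^N)$, the choice of $j$ gives
\begin{equation}\label{strip}
f\ge f(y^k)-2\eps_kM'\quad\text{on }B_{r_{j+1}}.
\end{equation}

3) \emph{The mirror steps.} Summing the identities
$$\|v^{k+1}-u\|^2=\|v^k-u\|^2-2h\ip{e^k}{v^k-u}+h^2$$
and using \eqref{signs}, we get
$$\sum_{k=0}^{N-1}\ip{e^k}{y^k-u}\le\frac{(4R)^2}{2h}+\frac{Nh}2=8.5Nh .$$
All terms are non-negative. So the set $I=\{k:\ip{e^k}{y^k-u}\le20h\}$ has at least $N/2$ elements.

4) \emph{The decrease.} For $k\in I$ consider
$$F(z,t)=\bigl(f(y^k+z(u-y^k)+tRe^k)-f(y^k)\bigr)/M' .$$
The argument of $f$ stays in $B_{5R}$, and $\|u-y^k\|\le7R$. So $F$ is quasi-convex and its derivatives of orders $2,\dots,s$ are bounded by $1$. Condition (a) of Lemma~\ref{lem_key} holds with $\eps=\eps_k$ by \eqref{strip}. Condition (b) holds because $20h=\mu R$. By \eqref{gaps}, $\mu\le\kappa\eps_k^{\alpha/2}$ for large $A$. The lemma, \eqref{search} and \eqref{gaps} now give
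$$\Delta_{k+1}\le\eps_k-\kappa\eps_k^{1+\alpha}+N^{-4}\le\Delta_k-\kappa\Delta_{k+1}^{1+\alpha}+2N^{-4}\le\Delta_k-\frac\kappa2\Delta_{k+1}^{1+\alpha}.$$
In the last step we used $\Delta_{k+1}^{1+\alpha}\ge AN^{-3}$ and took $A\ge4/\kappa$.

Since $(1+\xi)^{-\alpha}\le1-\xi/4$ for $0\le\xi\le1$, it follows that $\Delta_{k+1}^{-\alpha}\ge\Delta_k^{-\alpha}+\kappa/8$ for $k\in I$. Thus $\Delta_N^{-\alpha}\ge\kappa N/16$. This contradicts \eqref{gaps} when $A^\alpha>16/\kappa$.
\end{proof}

\section{The case of functional constraints with large gradients}

We return to problem \eqref{problem}. Theorem~\ref{th_main} provides, for each functional separately, a point where it is not much larger than at $x_*$. We now merge these points into one. This stage needs only Lipschitz-continuous gradients.

The linearization of a quasi-convex functional is not a lower bound for it. We use the following substitute.

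\begin{lemma}\label{lem_cut}
Let $g\in\mathcal F_2(M,R)$, $y\in B_{3R}$, $t\in\mathbb R$, $0<\varrho\le R$ and $\eta=L\varrho^2$. With at most two oracle calls one can find a set $H=H(g,y,t,\varrho)$, which is a closed half-space, $\mathbb R^n$ or $\emptyset$, such that
\begin{itemize}
\item[(i)] $H$ contains every $z\in B_{3R}$ with $g(z)\le t$;
\item[(ii)] $g(z)\le t+5\eta$ for every $z\in H$ with $\|z-y\|<\varrho/8$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\gamma=\|\nabla g(y)\|$ and $a=g(y)-t-2\eta$. If $\gamma>0$, put $e=\nabla g(y)/\gamma$.

1) If $a\le-\gamma\varrho$, take $H=\mathbb R^n$. For $\|z-y\|\le\varrho$ we have $g(z)\le g(y)+\gamma\varrho+\eta/2\le t+2.5\eta$.

2) If $|a|<\gamma\varrho$, let $y'=y-(a/\gamma)e$. Then $|g(y')-t-2\eta|\le\eta/2$. Take $H=\{z:\ip{\nabla g(y')}{z-y'}\le0\}$. Property (i) follows from \eqref{q1}. For $z\in H$ with $\|z-y\|\le\varrho$ we have $g(z)\le g(y')+\frac L2(2\varrho)^2\le t+5\eta$.

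3) Otherwise $a\ge\gamma\varrho$. If $\gamma=0$, take $H=\emptyset$, which satisfies (i) by (A2). If $\gamma>0$, let $y'=y-\varrho e$. Both $g(y)$ and $g(y')$ are at least $t+1.5\eta$. If $\nabla g(y')=0$, again take $H=\emptyset$. In the remaining case put $e'=\nabla g(y')/\|\nabla g(y')\|$ and
$$H=\{z:\ip{3e+e'}{y-z}\ge\varrho/2\}.$$
This set has no points with $\|z-y\|<\varrho/8$, so (ii) holds.

Let $z\in B_{3R}$ and $g(z)\le t$. By \eqref{q1} at $y$ and at $y'$, we have $\ip e{y-z}\ge0$ and $\ip{e'}{y-z}\ge-\varrho$. Put $w=\varrho(e-e'/2)$. Since $\|w\|\le1.5\varrho$, at least one of the values $g(z\pm w)$ is at most $t+\frac98\eta$. If this is $g(z+w)$, then \eqref{q1} at $y$ gives $\ip e{y-z}\ge\ip ew\ge\varrho/2$. If it is $g(z-w)$, then \eqref{q1} at $y'$ gives $\ip{e'}{y-z}\ge\ip{e'}{\varrho e-w}=\varrho/2$. In both cases $z\in H$.
\end{proof}

Let $G\ge M/R$ bound the norms of the gradients of all functionals on $B_{3R}$, and let $0<\eps\le M$. For a trial value $\varphi$ put $g_0=f-\varphi$. Set
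$$\lambda=\sqrt{\frac\eps M},\qquad K=\Bigl\lceil\frac1\lambda\ln\frac{8GR}\eps\Bigr\rceil,\qquad\varrho=\frac{\lambda R}{\sqrt{20K}},$$
so that $5L\varrho^2=\eps/(4K)$. Algorithm~\ref{alg2} keeps a separate point $b_i$ for each functional. On productive steps it contracts all these points towards a common one.

\begin{algorithm}
\caption{Merging procedure}
\label{alg2}
\begin{algorithmic}[1]
\REQUIRE points $b_i\in B_{3R}$ with $g_i(b_i)\le\eps/4$, $i=0,\dots,m$
\STATE $x=v=x^0$, $t=\eps/4$
\REPEAT
\STATE $H_i=H\bigl(g_i,(1-\lambda)b_i+\lambda v,t,\varrho\bigr)$, $i=0,\dots,m$
\STATE $P=\{u\in Q:(1-\lambda)b_i+\lambda u\in H_i\text{ for all }i\}$; if $P=\emptyset$, stop with failure
\STATE $v^+=\arg\min_{u\in P}\|u-v\|^2$
\IF{$\lambda\|v^+-v\|<\varrho/8$}
\STATE $b_i\leftarrow(1-\lambda)b_i+\lambda v^+$ for all $i$ \ // \emph{productive step}
\STATE $x\leftarrow(1-\lambda)x+\lambda v^+$, \ $t\leftarrow t+\eps/(4K)$
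\ENDIF
\STATE $v\leftarrow v^+$
\UNTIL{$K$ productive steps or $1281K$ steps in total have been made}
\ENSURE $x$ if $K$ steps were productive, and failure otherwise
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem_merge}
If Algorithm~\ref{alg2} returns a point $x$, then $x\in Q$ and $g_i(x)\le\eps$ for $i=0,\dots,m$. If $\varphi\ge f(x_*)$, the algorithm does not fail.
\end{lemma}

\begin{proof}
1) We always have $x\in Q$ and $b_i\in B_{3R}$. By Lemma~\ref{lem_cut}(ii), the inequalities $g_i(b_i)\le t$ are preserved. Each productive step multiplies $x-b_i$ by $1-\lambda$. After $K$ such steps, $t=\eps/2$ and $\|x-b_i\|\le4Re^{-\lambda K}\le\eps/(2G)$. Hence $g_i(x)\le\eps$.

2) Let $\varphi\ge f(x_*)$. By quasi-convexity, $g_i((1-\lambda)b_i+\lambda x_*)\le t$ for all $i$. So Lemma~\ref{lem_cut}(i) gives $x_*\in P$ at every step, and
$$\|v^+-x_*\|^2\le\|v-x_*\|^2-\|v^+-v\|^2 .$$
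On a non-productive step, $\|v^+-v\|^2\ge\varrho^2/(8\lambda)^2=R^2/(1280K)$. Therefore there are at most $1280K$ such steps.
\end{proof}

\begin{theorem}\label{th_constr}
Let $s$ and $\alpha$ be as in \eqref{alpha}, let $f,g_1,\dots,g_m\in\Fs$, and let $0<\eps\le M$. Given $M$, $R$ and $G$, an $\eps$-solution of problem \eqref{problem} can be found with
$$O\left(\Bigl(\frac M\eps\Bigr)^{\alpha}\ln\frac{2M}\eps+\sqrt{\frac M\eps}\,\ln^2\frac{2GR}\eps\right)$$
oracle calls for each functional. The implied constant is absolute. For $s=12$ this is $O\bigl(\sqrt{M/\eps}\,\ln^2(2GR/\eps)\bigr)$.
\end{theorem}

\begin{proof}
It is enough to find a $2\eps$-solution. Apply Algorithm~\ref{alg1} with $N=\lceil(4C_0M/\eps)^\alpha\rceil$ to each functional. Since $x_*\in B_R$, we obtain points $b_i\in B_{3R}$ with
$$f(b_0)\le f(x_*)+\eps/4,\qquad g_i(b_i)\le\eps/4,\quad i=1,\dots,m.$$

To test a value $\varphi$, declare failure if $f(b_0)-\varphi>\eps/4$, and otherwise run Algorithm~\ref{alg2} from these points. By Lemma~\ref{lem_merge}, a failure implies $\varphi<f(x_*)$. A success gives $x\in Q$ with $f(x)\le\varphi+\eps$ and $g_i(x)\le\eps$.

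Now apply bisection to $[f(x^0)-GR,\,f(x^0)+GR]$. The left end always remains at most $f(x_*)$, and the right end always passes the test. After $O(\ln(2GR/\eps))$ tests the length is at most $\eps$, and the point found for the right end is a $2\eps$-solution. Each test takes $O(K)$ calls for each functional.
\end{proof}

\begin{remark}
The estimate involves neither a Slater point nor Lagrange multipliers. The constraints are satisfied with accuracy $\eps$, and not only $G\eps$. In return, the constraints must be smooth, which is not required in \cite{Source}. Also, each step evaluates all functionals and projects onto the intersection of $Q$ with at most $m+1$ half-spaces.
\end{remark}

\section{Restarts for functionals with quadratic growth}

Restarts turn Theorem~\ref{th_main} into a linear rate. Suppose that $f\in\Fs$, and that for some $x_*\in B_R$ and $\sigma>0$
\begin{equation}\label{growth}
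f(x)-f(x_*)\ge\frac\sigma2\|x-x_*\|^2\qquad\forall x\in B_{5R}.
\end{equation}

\begin{corollary}\label{cor_restart}
Let $s$ and $\alpha$ be as in \eqref{alpha}, and let $N=\lceil(8C_0L/\sigma)^\alpha\rceil$. Put $\hat x_0=x^0$, and let $\hat x_{p+1}$ be the output of Algorithm~\ref{alg1} with $N$ iterations, starting point $\hat x_p$ and radius $R_p=2^{-p}R$. Then for $p\ge1$
$$\|\hat x_p-x_*\|\le R_p,\qquad f(\hat x_p)-f(x_*)\le\sigma R_p^2/2 .$$
Thus for $s=12$ every halving of the distance bound takes $O(\sqrt{L/\sigma})$ iterations, where $L=M/R^2$.
\end{corollary}

\begin{proof}
Let $\|\hat x_p-x_*\|\le R_p$. The ball of radius $5R_p$ centred at $\hat x_p$ lies in $B_{5R}$. With respect to this centre, $f\in\mathcal F_s(4^{-p}M,R_p)$. Theorem~\ref{th_main} gives
$$f(\hat x_{p+1})-f(x_*)\le C_0LR_p^2N^{-1/\alpha}\le\sigma R_{p+1}^2/2 .$$
Now \eqref{growth} gives $\|\hat x_{p+1}-x_*\|\le R_{p+1}$.
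\end{proof}

\section{Lower oracle bounds}

The following fact is classical \cite{NY}. For every deterministic first-order method making $N$ calls, there is, in sufficiently large dimension, a convex quadratic $f$ with $\|D^2f\|\le L$ and a minimum point in $B_R$ on which the error is at least $cLR^2/N^2$. Here $c>0$ is absolute. Such an $f$ belongs to $\mathcal F_s(LR^2,R)$ for every $s$. Hence Theorems~\ref{th_main} and~\ref{th_constr} are optimal for $s\ge12$ up to logarithmic factors.

For small $s$, quasi-convex problems are strictly harder than convex ones. We show this by taking a monotone transformation of the standard non-smooth example \cite{NY}, smoothed locally in the spirit of \cite{GN}.

\begin{theorem}\label{th_lower}
Let $s\ge2$, $N\ge1$ and $n\ge2N+2$. For every deterministic method that makes $N$ oracle calls and returns $\hat x\in B_{5R}$, there is $f\in\Fs$ with a minimum point $x_*\in B_R$ such that
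$$f(\hat x)-f(x_*)\ge c_sMN^{-s/2},$$
where $c_s>0$ depends only on $s$.
\end{theorem}

\begin{proof}
By scaling, we may take $x^0=0$, $R=1$, and any convenient $M$ depending only on $s$.

1) Put $\delta=1/(4\sqrt{N+1})$ and $\beta=\delta/(N+1)$. For orthonormal vectors $a_1,\dots,a_{N+1}$ let $x_*=4\delta\sum_ka_k$, so that $\|x_*\|=1$. Define
$$\psi_0(x)=\max\Bigl\{\frac\delta{100}\|x-x_*\|^2,\ \max_{1\le k\le N+1}\bigl(2\delta-k\beta-\ip{a_k}x\bigr)\Bigr\}.$$
Let $\psi$ be the convolution of $\psi_0$ with a smooth radial probability density supported in the ball of radius $\beta/4$. The affine pieces are negative for $\|x-x_*\|\le2\delta$. Hence $\psi(x)=\psi(x_*)+\frac\delta{100}\|x-x_*\|^2$ for $\|x-x_*\|\le\delta$. By convexity, $\psi$ is larger outside this ball than anywhere in it.

Fix a smooth non-decreasing function $\chi$ with $\chi(0)=0$ and $\chi=1$ on $[1,\infty)$, and put
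$$f(x)=\delta^s\chi\bigl(\|x-x_*\|^2/\delta^2\bigr)+\eta\,\psi(x),\qquad\eta>0.$$
Then $f$ is the composition of the convex functional $\psi$ with a smooth function whose derivative is at least $\eta$. So (A1) and (A2) hold, and $x_*$ minimizes $f$. The derivatives of the first term up to order $s$ are bounded by a constant depending only on $s$. Choose $\eta$ so small that those of the second term are at most $1$ on $B_5$. This choice does not depend on the vectors $a_k$, since changing them only composes $\psi$ with an orthogonal map.

2) Let $z^1,\dots,z^N$ be the queries and $z^{N+1}=\hat x$. When $z^k$ is announced, choose $a_k$ orthogonal to $z^1,\dots,z^k$ and $a_1,\dots,a_{k-1}$. Within distance $\beta/2$ of $z^k$, the $k$-th affine piece is at least $\delta/2$. There it dominates the quadratic piece and all later affine pieces. Also $\|z^k-x_*\|\ge4\delta$, so $f=\delta^s+\eta\psi$ near $z^k$.

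Thus the $k$-th answer depends only on $a_1,\dots,a_k$, and the construction is consistent. Finally, $f(z^{N+1})-f(x_*)\ge\delta^s$.
\end{proof}

So the exponent $\alpha=1$ is exact for $s=2$. For $s=3$ the exact exponent lies between $2/3$ and $8/9$.

\begin{remark}\label{rem_gamma}
As $\eta\to0$, the gradient of the functional above tends to zero at points where $f-f(x_*)\ge\delta^s$. Therefore no $\gamma>0$ makes \eqref{quasar} valid on the whole class $\Fs$, for any $s$. In particular, Theorem~\ref{th_main} does not follow from results on quasar-convex functionals.
\end{remark}

\section{Conclusion}

Whether quasi-convex problems are harder than convex ones depends on the level of smoothness. With two or three bounded derivatives they are strictly harder. With twelve, their first-order complexity is that of smooth convex problems up to logarithmic factors. This remains true with any number of quasi-convex constraints, and large gradients cost only a logarithmic factor.

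The least order $s$ that admits the convex rate lies between $4$ and $12$. We have not determined it, nor the exact exponents for $3\le s\le11$. We also do not know whether the logarithms can be removed. Our proofs use the Euclidean norm, and the absolute constants they give are large.

\section{Appendix: Proof of Lemma \ref{lem_key}}

The idea is as follows. By (a) and (b), the sublevel sets are thin in the direction $t$ near $z=1$. Smoothness and the convexity of these sets then make them thin at $z=0$ as well, so $F(0,\cdot)$ cannot be flat. Quasi-convexity converts the slope of $F(0,\cdot)$ into a slope in the direction $z$. By (b), this makes $F_t(0,0)$ large.

We need a standard interpolation inequality.

\begin{lemma}\label{lem_interp}
Let $I'\subset I$ be intervals with $|I'|=r$ and $|I|\le8r$. Let $\psi\in C^k(I)$, $k\ge1$, with $|\psi|\le\omega$ on $I'$ and $|\psi^{(k)}|\le\Lambda$ on $I$. Then
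$$|\psi^{(j)}|\le C_k\,(\omega+\Lambda r^k)\,r^{-j}\quad\text{on }I,\qquad j=0,\dots,k.$$
\end{lemma}

\begin{proof}
By scaling and translation, assume $I'=[0,1]$. Let $T$ be the Taylor polynomial of $\psi$ of degree $k-1$ at $0$. The derivatives of $\psi-T$ of orders $0,\dots,k$ are at most $8^k\Lambda$ on $I$. In particular $|T|\le\omega+8^k\Lambda$ on $[0,1]$. It remains to use the equivalence of norms on polynomials of degree less than $k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_key}]
We write $X\lesssim Y$ if $X\le CY$ with an absolute constant $C$ that does not depend on $\kappa$. The constant $\kappa$ is chosen last. Put
$$D=-\min_{0\le u\le\mu/20}F(0,-u).$$
It is enough to prove that $D\gtrsim\eps^{1+\alpha}$. We may assume $D\le\eps/2$.

\medskip
1) \emph{First consequences of quasi-convexity.} If $t>\mu z$, then (b) gives $F_z(0,0)z+F_t(0,0)t>0$. By \eqref{q1} and continuity,
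\begin{equation}\label{wedge}
F(z,t)\ge0\qquad\text{for }t\ge\mu z .
\end{equation}
Together with (a), this shows that $F\ge-2\eps$ for all $t\ge0$. Quasi-convexity on the triangle with vertices $(0,0)$, $(1,0)$, $(0,r)$ gives
\begin{equation}\label{triangle}
F(z,t)\le F(0,r)\qquad\text{for }0\le t\le(1-z)r,\quad 0<r\le1.
\end{equation}

Let $q(t)=F(1,t)+\eps$. Then $q(0)=0$, $q(\mu)\ge\eps$, and $q\ge-\eps$ on $[-4\mu,4\mu]$. Since $|q''|\le1$, we get $3\eps\le4q(\mu)+q(-4\mu)\le10\mu^2$. Thus $\mu\ge\sqrt\eps/2$. For $s=2$ this contradicts $\mu\le\kappa\sqrt\eps$, so there is nothing to prove. From now on $s\in\{3,12\}$.

For $u=\sqrt\eps/40\le\mu/20$ we have $uF_t(0,0)\le D+u^2/2\le\eps$. Hence $F_t(0,0)\le40\sqrt\eps$, and $F(0,\sqrt\eps/50)\le\eps$.

\medskip
2) \emph{The widths at $z=0$ and $z=1$.} Let $\rho$ be the largest number in $[0,\eps^{1/s}]$ with $F(0,\rho)\le\eps$. Put
$$\tau=(\eps/\rho^2)^{1/s},\qquad\tau'=\tau/30 .$$
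Since $\rho\ge\sqrt\eps/50$, we have $\tau'\le1/2$. By step 1,
\begin{equation}\label{twoeps}
|F(z,t)|\le2\eps\qquad\text{for }0\le t\le(1-z)\rho .
\end{equation}
For $z\in[1-2\tau',1-\tau']$ apply Lemma~\ref{lem_interp} to $F(z,\cdot)$, with $I'=[0,\tau'\rho]$ and $k=s$. For $|t|\le\tau'\rho$ it gives
$$|F_{tt}(z,t)|\lesssim\eps(\tau\rho)^{-2}+(\tau\rho)^{s-2}\lesssim\tau^{s-2}.$$
Apply the lemma again, to $F_{tt}(\cdot,t)$ with $I'=[1-2\tau',1-\tau']$ and $k=s-2$. We obtain
$$|q''(t)|\lesssim\tau^{s-2}=\eps(\tau\rho)^{-2}\qquad\text{for }|t|\le\tau'\rho .$$
Fix an absolute constant $c_0\le1/30$ such that $|q''|\le\eps/(4w^2)$ on $[-w,w]$, where $w=c_0\tau\rho$.

Let $w'=\min\{w,4\mu\}$. From $q(\pm w')\ge-\eps$ we get $|q'(0)|w'\le\frac98\eps$. Therefore $q\le\eps/2$ on $[-w'/4,w'/4]$. Since $q(\mu)\ge\eps$, it follows that $w'<4\mu$, so $w'=w$. Thus
\begin{equation}\label{pit}
c_0\tau\rho=w<4\mu,\qquad F(1,t)\le-\eps/2\quad\text{for }|t|\le w/4 .
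\end{equation}
If $\rho=\eps^{1/s}$, then $\tau\rho=\eps^{2(s-1)/s^2}\ge\eps^{\alpha/2}$. This contradicts \eqref{pit} for small $\kappa$. Hence $\rho<\eps^{1/s}$ and $F(0,\rho)=\eps$.

\medskip
3) \emph{Rescaling.} For $|t|\le1$ put
$$\Phi(z,t)=F(z,\rho t)/\eps,\qquad p(t)=\Phi(0,t),\qquad S(t)=-\Phi_z(0,t),$$
and let
$$\nu=\mu/\rho,\qquad d=D/\eps,\qquad\theta=w/(80\rho)=c_0\tau/80 .$$
Then $p(0)=0$, $p(1)=1$ and $\theta\le\min\{1,\nu/20\}$. Also $p(t)\ge-d\ge-1/2$ for $t\ge-\nu/20$. Since $\rho^2=\eps\tau^{-s}$,
\begin{equation}\label{back}
\mu^2D=\eps^2\tau^{-s}\,\nu^2d .
\end{equation}
So we need a lower bound for $\nu^2d$.

Let $|t|\le\theta$. By \eqref{pit}, $\Phi(1,\pm2\theta)\le-1/2\le p(t)$. So \eqref{q1} gives $S(t)\ge p'(t)(\pm2\theta-t)$ for both signs. Together with (b), we have
\begin{equation}\label{cone}
S(t)\ge\theta|p'(t)|\quad\text{for }|t|\le\theta,\qquad\quad S(0)\le\nu\,p'(0).
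\end{equation}

Next we bound the derivatives of $p$ and $S$. Note that $|\partial_z^i\partial_t^j\Phi|\le\rho^j/\eps$ for $2\le i+j\le s$, and that $\rho^s/\eps\le1$. Suppose that $|\Phi|\le\omega$ on $[0,\ell]\times[r/2,r]$, where $0<\ell,r\le1/2$. Apply Lemma~\ref{lem_interp} first to $\Phi(z,\cdot)$ with $k=s$, and then to $\partial_t^j\Phi(\cdot,t)$ on $[0,\ell]$ with $k=s-j$. For $|t|\le2r$ this gives
\begin{equation}\label{box}
|p^{(j)}(t)|\lesssim\frac{\omega+r^s}{r^j}\quad(j\le s),\qquad
|S^{(j)}(t)|\lesssim\frac{\omega+r^s}{r^j\ell}+\ell^{s-j-1}\frac{\rho^j}\eps\quad(j<s).
\end{equation}
By \eqref{twoeps}, we can take $r=1/2$, $\omega=2$ and $\ell=\frac12\min\{1,(\eps/\rho^j)^{1/(s-j)}\}$. Hence on $[-1,1]$
\begin{equation}\label{global}
|p^{(j)}|\lesssim1,\qquad|S^{(j)}|\lesssim1+(\rho^j/\eps)^{1/(s-j)},\qquad\text{and so}\quad|S''|\lesssim\theta^{-s/(s-2)}.
\end{equation}

\medskip
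4) \emph{Descent when the second derivative dominates.} Let $b>0$, $0<\ell\le1$ and $\theta\ell\le r\le1$. Suppose that
\begin{equation}\label{hyp}
|p''|\lesssim b,\qquad|p'''|\lesssim b/r,\qquad|S''|\lesssim b/\ell\qquad\text{on }[-r,r],
\end{equation}
and that $|p''(0)|\ge b/3$. We claim that
\begin{equation}\label{claim}
\nu^2d\gtrsim b\,\theta^4\ell^2 .
\end{equation}

Take $t=c_1\theta\ell$ with a small absolute constant $c_1$. Then $|p''|\ge b/6$ on $[-t,t]$, so $|p'(t)|+|p'(-t)|\ge bt/3$. By \eqref{cone} and \eqref{hyp},
$$\theta bt/3\le S(t)+S(-t)\le2S(0)+Cbt^2/\ell .$$
For small $c_1$ the last term is at most $\theta bt/6$. Thus $S(0)\gtrsim b\theta^2\ell$, and \eqref{cone} gives $p'(0)\gtrsim b\theta^2\ell/\nu$.

Now take $u=c_2\theta^2\ell/\nu$ with a small absolute constant $c_2$. Then $u\le\min\{r,\nu/20\}$, and
$$d\ge-p(-u)\ge p'(0)u-Cbu^2\gtrsim b\theta^4\ell^2/\nu^2 .$$
This proves \eqref{claim}.

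\medskip
5) \emph{The case $s=3$.} Here $|p'''|\le1$, so $1=p(1)\le p'(0)+p''(0)/2+1/6$. Hence $p'(0)\ge1/3$ or $p''(0)\ge1$.

In the first case $d\ge-p(-c\theta)\gtrsim\theta$ for a small absolute constant $c$, because $|p''|\lesssim1$. So $\nu^2d\gtrsim\theta^3\ge\theta^{10}$. In the second case \eqref{global} allows us to use step 4 with $b=r=1$ and $\ell=\theta^3$. Again $\nu^2d\gtrsim\theta^{10}$.

By \eqref{back}, $\mu^2D\gtrsim\eps^2\tau^7$. By \eqref{pit}, $\tau=\eps(\tau\rho)^{-2}\gtrsim\eps/\mu^2\ge\eps^{1/9}$. Since $\mu^2\le\eps^{8/9}$, we obtain $D\gtrsim\eps^{17/9}$, as required.

\medskip
In the rest of the proof $s=12$ and $\mu\le\kappa\eps^{1/4}$. It is enough to show that
\begin{equation}\label{goal}
\nu^2d\gtrsim\theta^{12},
\end{equation}
because then \eqref{back} gives $D\gtrsim\eps^2/\mu^2\ge\eps^{3/2}$.

\medskip
6) \emph{The case $s=12$, $\nu\ge20$.} Here $p(1)+p(-1)\ge1/2$ and $|p^{(4)}|\le\rho^4/\eps\le\mu^4/\eps\le1$. Therefore $p''(0)\ge1/2-1/12\ge1/3$. By \eqref{global}, step 4 applies with $b=r=1$ and $\ell=\theta^{6/5}$. It gives $\nu^2d\gtrsim\theta^{32/5}\ge\theta^{12}$.

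\medskip
7) \emph{The case $s=12$, $\nu<20$.} Now $p''(0)$ may be small, and we pass to a smaller rectangle. Let $\eta\le1/80$ be an absolute constant, to be fixed below. Until then, no implied constant depends on $\eta$. Put
$$\ell=\eta\,\theta^2\nu^{-1/3},\qquad r=2\nu\ell,\qquad\beta=r^2+\ell^{10}\theta^{-12},\qquad b=|p''(0)|+\frac d{r^2}+\beta .$$
Since $\theta\le\min\{1,\nu\}$ and $\nu<20$, we have $\ell\le\eta\theta$, $\theta\ell\le r\le1/2$ and $2r\le\nu/20$. Moreover,
\begin{equation}\label{beta}
\beta=\bigl(4\eta\theta^2\nu^{5/3}+\eta^9\theta^6\nu^{-3}\bigr)\ell\lesssim\eta\,\theta^2\nu\ell .
\end{equation}

We first verify \eqref{hyp}. On $[0,\ell]\times[r/2,r]$ we have $t\ge\nu z$ and $t\le(1-z)\,2r$. So \eqref{wedge}, \eqref{triangle} and $|p^{(4)}|\lesssim1$ give
$$0\le\Phi\le p(2r)\le p(2r)+p(-2r)+d\le4|p''(0)|r^2+Cr^4+d\lesssim br^2 .$$
Now \eqref{hyp} follows from \eqref{box}, because $\rho^2/\eps=\tau^{-12}\le\theta^{-12}$. In particular, $p'(0)r\le d+Cbr^2\lesssim br^2$. By \eqref{cone} and $\ell\le\theta$,
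\begin{equation}\label{S0}
S(0)\lesssim b\nu^2\ell\le b\theta^2\nu^2/\ell .
\end{equation}

Next we bound $b$ from below. By \eqref{pit},
$$|p^{(5)}|\le\rho^5/\eps=(\tau\rho)^6\eps^{-3/2}\lesssim\kappa^6 .$$
Let $T$ be the Taylor polynomial of $p$ of degree $4$ at $0$. We have $T(0)=0$, and $T(1)\ge1/2$ for small $\kappa$. So some coefficient of the polynomial $T'$, whose degree is at most $3$, is at least $1/8$. By the equivalence of norms, $\max_{|u|\le t}|T'(u)|\gtrsim t^3$ for $0<t\le1$. Since $|p'(u)-T'(u)|\lesssim\kappa^6u^4$, for small $\kappa$ we get
$$\max_{|u|\le t}|p'(u)|\gtrsim t^3\qquad\text{for }0<t\le1 .$$
Further, $\rho^4/\eps\le\nu^{-4}$, so \eqref{global} gives $|S^{(4)}|\lesssim1+\nu^{-1/2}\lesssim1/\nu$. By \eqref{cone}, $S\ge0$ on $[-\theta,\theta]$, and for $0<t\le\theta$
$$\theta t^3\lesssim\max_{|u|\le t}\bigl(S(u)+S(-u)\bigr)\le2S(0)+|S''(0)|t^2+Ct^4/\nu .$$
Take $t=c_3\theta\nu$, with an absolute constant $c_3\le1/20$ so small that the last term is absorbed by the left-hand side. By \eqref{S0} and \eqref{hyp}, we obtain $\theta^4\nu^3\lesssim b\theta^2\nu^2/\ell$, that is,
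\begin{equation}\label{blow}
b\gtrsim\theta^2\nu\ell .
\end{equation}

Comparing \eqref{beta} with \eqref{blow}, we now fix $\eta$ so small that $\beta\le b/3$. Then $|p''(0)|\ge b/3$ or $d\ge br^2/3$. In the first case \eqref{claim} holds by step 4. In the second case it holds as well, since $\nu^2d\ge b\nu^4\ell^2\ge b\theta^4\ell^2$. Finally, \eqref{claim} and \eqref{blow} give
$$\nu^2d\gtrsim\theta^6\nu\ell^3=\eta^3\theta^{12}.$$
This is \eqref{goal}, and the lemma is proved.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Arrow} Arrow K.J., Enthoven A.C. Quasi-concave programming. Econometrica, 29 (1961), 779--800.

\bibitem{Bayandina} Bayandina A., Dvurechensky P., Gasnikov A., Stonyakin F., Titov A. Mirror descent and convex optimization problems with non-smooth inequality constraints. In: Large-Scale and Distributed Optimization, Springer, 2018, 181--213.

\bibitem{CDHS} Carmon Y., Duchi J.C., Hinder O., Sidford A. ``Convex until proven guilty'': dimension-free acceleration of gradient descent on non-convex functions. ICML, 2017.

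\bibitem{DN} Doikov N., Nesterov Yu. Contracting proximal methods for smooth convex optimization. SIAM J. Optim., 30 (2020), 3146--3169.

\bibitem{GN} Guzm\'an C., Nemirovski A. On lower complexity bounds for large-scale smooth convex optimization. J. Complexity, 31 (2015), 1--14.

\bibitem{Hazan} Hazan E., Levy K., Shalev-Shwartz S. Beyond convexity: stochastic quasi-convex optimization. NeurIPS, 2015.

\bibitem{HSS} Hinder O., Sidford A., Sohoni N. Near-optimal methods for minimizing star-convex functions and beyond. COLT, 2020.

\bibitem{Kiwiel} Kiwiel K.C. Convergence and efficiency of subgradient methods for quasiconvex minimization. Math. Program., 90 (2001), 1--25.

\bibitem{Lan} Lan G. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. Math. Program., 149 (2015), 1--45.

\bibitem{MR} Mart\'inez-Rubio D. Smooth quasar-convex optimization with constraints. Preprint, 2025.

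\bibitem{Nem82} Nemirovski A. Orth-method for smooth convex optimization (in Russian). Izvestia AN SSSR, Tekhnicheskaya Kibernetika, no.~2, 1982.

\bibitem{NY} Nemirovsky A.S., Yudin D.B. Problem Complexity and Method Efficiency in Optimization. Wiley, 1983.

\bibitem{Nes83} Nesterov Yu. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. Soviet Math. Dokl., 27 (1983), 372--376.

\bibitem{Nes84} Nesterov Yu. Minimization methods for nonsmooth convex and quasiconvex functions. Matekon, 29 (1984), 519--531.

\bibitem{NGGD} Nesterov Yu., Gasnikov A., Guminov S., Dvurechensky P. Primal--dual accelerated gradient methods with small-dimensional relaxation oracle. Optim. Methods Softw., 36 (2021), 773--810.

\bibitem{RM} Richt\'arik P., Mahran A. Near-optimal smooth convex optimization with a comparison oracle. arXiv:2611.29533, 2026.

\bibitem{SX} Scheinberg K., Xiong Z. Function-free optimization via comparison oracles. arXiv:2604.26867, 2026.

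\bibitem{Source} Stonyakin F.S., Stepanov A.N., Gasnikov A.V., Titov A.A. Mirror descent for constrained optimization problems with large subgradient values of functional constraints. Computer Research and Modeling, 12 (2020), no.~2, 301--317.

\end{thebibliography}

\end{document}
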